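# Emulating local retrieval algorithms with one fixed non-monotonic transfer function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotonic neurons improve retrieval in Hebbian associative memory. For Morita's transfer function in discrete time, Kabashima and Mimura obtained a capacity of about 0.36 patterns per neuron by dynamical mean-field theory (DMFT). We determine how far this can be raised by changing the transfer function. We prove that one smooth, time-independent function can reproduce, to any given accuracy, any given sign-symmetric algorithm made of finitely many multiplications by the coupling matrix and Lipschitz operations inside the neurons. This holds for every step size $0<\gamma<1$ when the cue is the initial potential, and for $\gamma$ close enough to 1 when the cue is the first output. Consequently, the supremum of the DMFT overlap over Lipschitz transfer functions is given by a scalar recursion, and the capacity for recall from random cues with arbitrarily small error is exactly one pattern per neuron. The functions are finely tuned, and the recalled pattern is kept in the signs of decaying potentials.

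## I. Introduction

Hopfield's network [1] stores about $0.138N$ random patterns in the Hebbian couplings of $N$ monotonic neurons [2]. Morita (1993) found that the same couplings support many more patterns if a neuron's output falls when its input is large [3]. Analyses of particular transfer functions then gave capacities of about $0.40N$ [4] and $0.41N$ [5]. The largest predictions we know for this model, obtained by signal-to-noise analysis, are close to $0.5N$ [6].

Kabashima and Mimura [7] recently described the whole retrieval process by DMFT. For Morita's function they computed the basin of attraction and found a capacity of about $0.36N$. Their equations apply to any transfer function, so one can ask for the best basin that these equations allow.

There is reason to expect the model to fall short of the best algorithms. Message passing uses several variables per neuron, changes its nonlinearity at each step, and subtracts Onsager's reaction term. Morita's neuron has one variable, a fixed nonlinearity and no self-coupling, and it receives the cue only once.

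Our objective is to show that these restrictions cost nothing in accuracy. Given a sign-symmetric local algorithm, we construct a smooth transfer function, independent of $N$ and of time, that computes its output approximately and then retains it forever. One function serves a whole compact range of loads and cue overlaps. If the cue is the initial potential, every step size in $(0,1)$ is allowed, including the value $0.1$ of Ref. [7]. With the initial condition of Ref. [7], we need a step size close to 1.

A matching bound, valid for all Lipschitz transfer functions when $N\to\infty$ at fixed time, then identifies the optimal basin. In particular, $N$ patterns can be recalled with arbitrarily small error from random cues of overlap $0.95$, and no larger load permits such recall from a noisy cue.

Section II defines the model, and Section III collects what we need from DMFT. Section IV states the theorems, gives the construction and relates it to earlier work. Section V discusses its limits. Technical derivations are in the appendices.

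## II. Associative memory model with a general transfer function

Let $\xi^1,\dots,\xi^p$ be independent uniform vectors in $\{\pm1\}^N$, with $p=\lfloor\alpha N\rfloor$, and set
$$J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu(1-\delta_{ij}).\tag{1}$$
The target is $\xi=\xi^1$. The cue $s$ is obtained by flipping each bit of $\xi$ independently with probability $(1-M^0)/2$. The parameter $\theta=(\alpha,M^0)$ ranges over a compact set $K\subset(0,\infty)\times(0,1)$. Scalar functions and products act componentwise, and $|x|_N^2=N^{-1}\sum_ix_i^2$.

For a step size $0<\gamma<1$, put $\beta=1-\gamma$. The dynamics of Ref. [7] and its readout overlap are
$$a^{t+1}=\beta a^t+\gamma Jf(a^t),\qquad M^t=\frac1N\sum_i\xi_i\,\mathrm{sign}(a_i^t)\quad(t\ge1).\tag{2}$$
We treat two initial conditions.

- **(A)** The cue is the initial potential, $a^0=s$, as in Ref. [8].
- **(B)** The cue is the first output, so $a^0=0$ and $a^1=\gamma Js$, as in Ref. [7].

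We compare Eq. (2) with a much larger class, a version of the general first-order methods of Ref. [9]. A *local algorithm* is a finite recursion
$$x^t=F_t(\theta;s,h^0,\dots,h^{t-1}),\qquad h^t=Jx^t,\qquad t=0,\dots,n,\tag{3}$$
with output $x^n$. The functions $F_t$ are independent of $N$, continuous in $\theta$, and Lipschitz in the fields $h$, uniformly on $K$. The algorithm is *odd*, or sign-symmetric, if each $F_t$ changes sign when $s$ and all the fields do. Its neurons know the parameters, the time, the cue and all their past inputs.

## III. DMFT

### A. Effective single-neuron process

Write $J=N^{-1}\xi\xi^\top+J_0$, where $J_0=X^\top X-(p/N)I$ and $X$ has rows $\xi^\mu/\sqrt N$, $\mu\ge2$. With probability tending to one, $\|J\|$ is bounded by a constant (Appendix D).

We use Han's state evolution theorem [10, Definition 2.3, Theorem 2.4 and Sec. 3], applied to alternating multiplications by $X$ and $X^\top$ conditionally on $(\xi,s)$. In our notation it reads as follows.

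*Suppose the $F_t$ have bounded continuous derivatives of orders one to three in the fields. Then the empirical law of $(\xi_i,s_i,h_i^0,\dots,h_i^n)$ converges in probability, in the quadratic Wasserstein distance $W_2$, to the law defined by*
$$h^t=y^t+\sum_{u<t}\Lambda(t,u)x^u,\qquad y^t=m^t\xi+\phi^t.\tag{4}$$
*Here $\phi\sim\mathcal N(0,C)$ is independent of $(\xi,s)$, and*
$$\begin{gathered}m^t=\mathbb E[\xi x^t],\quad Q(t,u)=\mathbb E[x^tx^u],\quad G(t,u)=\mathbb E[\partial x^t/\partial\phi^u],\\ C=\alpha(I-G)^{-1}Q(I-G^\top)^{-1},\qquad\Lambda=\alpha G(I-G)^{-1}.\end{gathered}\tag{5}$$
*The limit is the same if $X$ has independent $\mathcal N(0,1/N)$ entries. The $F_t$ may also depend on $\xi_i$.*

These are the equations derived in Ref. [7]. Lipschitz functions can be smoothed with uniformly small error and $J$ is bounded, so every local algorithm has a limit law. Expectations refer to this law unless $N$ is explicit.

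**Lemma 1.** *For any local algorithm and any $\theta$:*

*(a) If a linear combination $v$ of the $x^t$ has $\mathbb Ev^2>0$, then $Jv$ has no atoms conditionally on $s$.*

*(b) The cue $s$ is not a function of the fields $h^t$.*

In Eq. (2), $a^t=\beta^ta^0+Jv$ for such a combination $v$. Under (B), $v$ is $\gamma\beta^{t-1}s$ plus a function of the fields, so $v\neq0$. Under either initial condition $a^t$ therefore has no atom at zero for $t\ge1$. Hence, for Lipschitz $f$, the overlap $M^t$ converges in probability to $\mathbb E[\xi\,\mathrm{sign}(a^t)]$.

### B. The best local algorithm

Let $W_\rho$ be a Brownian motion independent of $(\xi,s)$. Put $r_\rho=\rho\xi+W_\rho$ and $\ell=\operatorname{artanh}M^0$. Given $s$ and the path of $r$ up to $\rho$, the conditional means of $\xi$ and of $\xi-W_\rho$ are
$$\hat\xi_\rho=\tanh(r_\rho+\ell s),\qquad z_\rho=(1+\rho)\hat\xi_\rho-r_\rho.$$
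Both are martingales. Thus $\mathcal M(\rho)=\mathbb E|\hat\xi_\rho|$ and $\Phi(\rho)=\mathbb Ez_\rho^2$ are nondecreasing. Explicitly,
$$\Phi(\rho)=1+\rho-(1+\rho)^2\mathcal E(\rho),\tag{6}$$
$$\mathcal E(\rho)=\mathbb E(\xi-\hat\xi_\rho)^2=\sqrt{1-(M^0)^2}\,e^{-\rho/2}\,\mathbb E\operatorname{sech}(\ell+W_\rho).\tag{7}$$
Define
$$\rho_0=0,\qquad\rho_{t+1}=\Phi(\rho_t)/\alpha,\qquad M_*(\theta)=\lim_{t\to\infty}\mathcal M(\rho_t).\tag{8}$$
The sequence $\rho_t$ is nondecreasing, so the limit exists.

**Proposition 1.** *A local algorithm with $|x^n|\le1$ satisfies $\mathbb E[\xi x^n]\le\mathcal M(\rho_n)$. For the odd algorithm*
$$x^t=(1+\rho_t)\tanh(r^t+\ell s)-r^t,\qquad r^{t+1}=\frac{Jx^t}{\alpha}+\frac{\rho_{t+1}}{1+\rho_t}(r^t+x^{t-1}),\tag{9}$$
*started from $r^0=x^{-1}=0$, the triple $(\xi,s,r^n)$ has the law of $(\xi,s,r_{\rho_n})$.*

Lemma 1 and Proposition 1 are derived in Appendix A.

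### C. A space of computable vectors

The outputs of local algorithms form a vector space. Let $\mathcal B$ be its completion under
$$\|x\|=\sup_{\theta\in K}(\mathbb E_\theta x^2)^{1/2},$$
after identifying vectors at distance zero. The matrix $J$ acts boundedly on $\mathcal B$. Every continuous function of $J$ acts as well, by polynomial approximation.

Let $\mathcal B_s$ be the closure of the outputs of odd algorithms. Let $\mathcal B_{\mathbf 1}$ be the closure of the outputs of algorithms that use neither $s$ nor $M^0$. Here $\mathbf 1$ is the all-ones vector.

**Lemma 2.**

*(a) The joint law of $\xi$, $s$ and finitely many elements of $\mathcal B$ is $W_2$-continuous in $\theta$.*

*(b) For each $x\in\mathcal B$, $J^2(J^2+\eta)^{-1}x\to x$ as $\eta\downarrow0$.*

*(c) Let $\sigma\in\{\mathbf 1,s\}$, and consider the vectors $[\sum_j(\psi_j(J)\sigma)^2]^{1/2}$ formed from finitely many continuous functions $\psi_j$ that do not depend on $\theta$. Their closure contains constant vectors $c(\theta)\mathbf 1$ for a family of continuous functions $c$. For $\sigma=s$ this family separates the points of $K$. For $\sigma=\mathbf 1$ it depends only on $\alpha$ and separates the values of $\alpha$.*

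The proof is in Appendix B. By (a) and compactness, the square of each element of $\mathcal B$ is uniformly integrable over $K$. Continuous functions of linear growth can therefore be applied to elements of $\mathcal B$. Locally uniform convergence of such functions, under a common growth bound, gives convergence in $\mathcal B$. We refer to this as dominated convergence.

## IV. Results

### A. Emulation and the optimal basin of attraction

**Theorem 1.** *Let $x$ be the output of an odd local algorithm, and let $\varepsilon>0$.*

*Under (A), for every $\gamma\in(0,1)$ there are an odd $f\in C_c^\infty(\mathbb R)$ and a time $T$ such that, with $c=1$,*
$$\lim_{N\to\infty}\mathbb P\Big(\sup_{t\ge T}|c\,\beta^{-t}a^t-x|_N\le\varepsilon\Big)=1\qquad\text{for every }\theta\in K.\tag{10}$$

*Under (B), there is $\gamma_0<1$, depending on $K$, $x$ and $\varepsilon$, such that for every $\gamma\in(\gamma_0,1)$, Eq. (10) holds for some $T$, some $c>0$ and some $f\in C_c^\infty(\mathbb R)$, not necessarily odd.*

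**Theorem 2.**

*(a) For every Lipschitz $f$, every $\gamma\in(0,1)$, either initial condition and every fixed $t\ge1$, the limit of $M^t$ as $N\to\infty$ is at most $M_*(\theta)$.*

*(b) Let $\underline M$ be continuous with $\underline M<M_*$ on $K$. Under (A) with any $\gamma\in(0,1)$, or under (B) with $\gamma$ sufficiently close to 1, there are $f\in C_c^\infty(\mathbb R)$ and $T$ such that*
$$\lim_{N\to\infty}\mathbb P\big(M^t\ge\underline M(\theta)\text{ for all }t\ge T\big)=1\qquad\text{for every }\theta\in K.$$
*Under (A), $f$ can be taken odd.*

*Proof of Theorem 2 from Theorem 1.* Part (a) follows from Proposition 1 by approximating the sign with Lipschitz functions.

For (b), the continuous functions $\theta\mapsto\mathcal M(\rho_n)$ increase to $M_*$. By compactness, one of them exceeds $\underline M$ on $K$ by a positive margin, with $n\ge1$. Apply Theorem 1 to $x=r^n+\ell s$ from Eq. (9). Its sign has overlap $\mathcal M(\rho_n)$, and its density is bounded uniformly on $K$. On the event in Eq. (10), the signs of $a^t$ and $x$ differ on at most $\varepsilon N$ sites besides those with $|x_i|\le\sqrt\varepsilon$. Taking $\varepsilon$ small proves the claim. ∎

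We have $M_*=1$ exactly when $\rho_t\to\infty$, that is, when $\Phi(\rho)>\alpha\rho$ for all $\rho>0$. Recall with arbitrarily small error is thus possible below the curve
$$\alpha_*(M^0)=\inf_{\rho>0}\frac{1+\rho-(1+\rho)^2\mathcal E(\rho)}{\rho},\tag{11}$$
and impossible above it, in the sense of Theorem 2. Letting $\rho\to\infty$ gives $\alpha_*\le1$.

The value 1 is attained. The expectation in Eq. (7) is at most $\min\{1,\sqrt{\pi/(2\rho)}\}$. The product of this bound with $(1+\rho)^2e^{-\rho/2}$ is largest at $\rho=\pi/2$, where it is below $3.02$. For $M^0\ge0.95$ it follows that $(1+\rho)^2\mathcal E(\rho)<1$. Hence
$$M_*(\alpha,M^0)=1\qquad\text{for all }0<\alpha\le1,\quad 0.95\le M^0<1.$$

For orientation, approximate quadrature of Eq. (11) gives $\alpha_*\approx0.40$, $0.68$ and $0.97$ at $M^0=0.4$, $0.6$ and $0.8$. These values play no part in the proofs.

### B. Computing with one variable per neuron

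We first let the nonlinearity change with time. For $\sigma\in\{\mathbf 1,s\}$, a *$\sigma$-move* is a map
$$e\longmapsto e+J[\sigma g(\sigma e)],\tag{12}$$
where $g:\mathbb R\to\mathbb R$ is Lipschitz and independent of $\theta$. Write $e\to_\sigma e'$ if finite sequences of $\sigma$-moves take $e$ arbitrarily close to $e'$ in $\mathcal B$. Each such sequence is a Lipschitz map of $\mathcal B$, so this relation is transitive.

**Lemma 3.** *For all $e\in\mathcal B$ and $b\in\mathcal B_\sigma$, we have $e\to_\sigma e+b$.*

*Proof.* Let $\mathcal T$ be the set of $b$ such that $e\to_\sigma e+cb$ for all $e\in\mathcal B$ and $c\in\mathbb R$. It is a closed linear subspace. For $b\in\mathcal T$ and Lipschitz $g$, we add a large multiple of $b$, make one move with $g(\cdot/B)$, and subtract the multiple again:
$$e\ \to_\sigma\ e+Bb\ \to_\sigma\ e+Bb+J[\sigma g(\sigma b+\sigma e/B)]\ \to_\sigma\ e+J[\sigma g(\sigma b+\sigma e/B)].\tag{13}$$
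Letting $B\to\infty$ shows that $J[\sigma g(\sigma b)]\in\mathcal T$.

With $g$ the identity, this makes $\mathcal T$ invariant under $J$, and hence under continuous functions of $J$. If $Jv\in\mathcal T$, Lemma 2(b) then gives
$$v=\lim_{\eta\downarrow0}J(J^2+\eta)^{-1}Jv\in\mathcal T.$$
Therefore $\sigma g(\sigma b)\in\mathcal T$.

The subspace $\sigma\mathcal T$ thus contains the constants and is closed under absolute values and minima. An $L$-Lipschitz function $F$ of several variables is the locally uniform limit of $\min_{j\le k}[F(v_j)+L|v-v_j|_1]$, where $(v_j)$ is a dense sequence. By dominated convergence, $\sigma\mathcal T$ is closed under all such $F$.

In particular, $\sigma\mathcal T$ contains the vectors of Lemma 2(c). By the lattice form of the Stone–Weierstrass theorem, it contains every continuous function of $\theta$ if $\sigma=s$, and every continuous function of $\alpha$ if $\sigma=\mathbf 1$. Approximation by jointly Lipschitz functions now allows $F$ to depend continuously on these parameters.

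Finally, each step of an algorithm defining $\mathcal B_\sigma$ has the form
$$\sigma x^t=F_t(\theta;1,\sigma h^0,\dots,\sigma h^{t-1}),\qquad h^t=Jx^t.$$
By induction, all its vectors belong to $\mathcal T$. ∎

Under (B) the network starts from $Js$, and it must first undo this multiplication by $J$. Lemma 3 does not suffice, because $\mathcal B_{\mathbf 1}$ contains nothing that depends on the cue. Appendix C supplies the missing step.

**Lemma 4.** *For all $e\in\mathcal B$ and $\eta>0$, we have $e\to_{\mathbf 1}\eta(J^2+\eta)^{-1}e$.*

### C. Construction of a fixed transfer function

The leak multiplies the potentials by $\beta$ at every step, so their size can serve as a clock. We write the $t$-th move on the part of the real line that the potentials occupy at time $t$.

After the last move, most potentials lie below the support of $f$ in absolute value. The rest pass through this support as they decay, and they could disturb the others. To control this effect we use the bound
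$$\|P_SJP_S\|\le C_0(|S|/N)^{1/4}\qquad\text{for all }S\subset\{1,\dots,N\},\tag{14}$$
where $P_S$ is the coordinate projection. Appendix D shows that it holds with probability tending to one, and proves the following deterministic statement.

**Lemma 5.** *Assume Eq. (14), $0<\beta\le\beta_0<1$ and $A>0$. Let $e^{k+1}=e^k+Jg_k(e^k)$ for $k\ge0$, where*
$$|g_k(v)|\le L|v|\,1\{A\beta^{-k}\le|v|\le A\beta^{-k-n}\}.$$
*Put $\Delta=|(|e^0|-A/2)_+|_N$. There are $c_1,C_1>0$, depending only on $C_0,L,n,\beta_0$, such that $\Delta\le c_1A$ implies $\sup_k|e^k-e^0|_N\le C_1\Delta$.*

**Proof of Theorem 1 under (A).** By Lemma 2(b), some $b\in\mathcal B_s$ satisfies $\|s+Jb-x\|<\varepsilon/4$. By Lemma 3, $0\to_sb$. We therefore obtain functions $g_0,\dots,g_{T-1}$, the last being the identity, such that
$$e^0=0,\qquad e^{t+1}=e^t+J[sg_t(se^t)]\quad(t<T-1),\qquad a_*=s+J[sg_{T-1}(se^{T-1})]$$
give $\|a_*-x\|<\varepsilon/4$. By dominated convergence, we may replace all the $g_t$ by functions in $C_c^\infty$ and keep this inequality.

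For small $\delta>0$, let $f$ be odd and set
$$f(a)=\frac1\gamma\sum_{t=0}^{T-1}\beta^{t+1}\delta_t\,g_t\Big(\frac{\beta^{-t}a-1}{\delta}\Big)\qquad(a\ge0),\tag{15}$$
where $\delta_t=\delta$ for $t<T-1$ and $\delta_{T-1}=1$. The $t$-th term is supported within $O(\delta)$ of $\beta^t$. Thus $f$ is smooth, bounded uniformly in $\delta$, and supported in $\beta^T\le|a|\le\beta^{-1}$.

*Times up to $T$.* For $t<T$, write $\beta^{-t}a^t=s+\delta e_\delta^t$. Fix $\kappa>0$ with $[1-\kappa,1+\kappa]\subset(\beta,\beta^{-1})$. At sites where $|\delta e_\delta^t|\le\kappa$, only the $t$-th term of Eq. (15) acts, and
$$\gamma\beta^{-t-1}f(a^t)=\delta_t\,sg_t(se_\delta^t).$$
At the other sites, both sides are bounded uniformly in $\delta$. Their difference is therefore everywhere at most a constant times $\delta\,(|e_\delta^t|-\kappa/(2\delta))_+$. If $e_\delta^t\to e^t$ in $\mathcal B$, this has norm $o(\delta)$. By induction, $e_\delta^t\to e^t$ for all $t<T$, and $\beta^{-T}a^T\to a_*$ as $\delta\to0$.

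*The next $H$ steps.* Fix $H$. For $T\le t<T+H$, the output $\beta^{-t-1}f(a^t)$ is bounded uniformly in $\delta$. It vanishes unless $|\beta^{-t}a^t|$ is within $O(\delta)$ of the finite set $\{\beta^{-1},\dots,\beta^{-T-H}\}$.

For each $\theta$, Lemma 1(a) says that $a_*$ either equals $s$ or has no atoms. So $|a_*|$ gives this set probability zero. By Lemma 2(a) and Dini's theorem, small neighborhoods of the set have small probability uniformly on $K$. Inductively, these $H$ outputs tend to zero in $\mathcal B$, and $\beta^{-T-H}a^{T+H}\to a_*$.

*All later times.* The vectors $\beta^{-t}a^t$, with $t=T+H+k$, satisfy the recursion of Lemma 5 with $A=\beta^{-H}$, $n=T+1$, and $L$ independent of $\delta$ and $H$. First choose $H$ so that $\|(|a_*|-\beta^{-H}/2)_+\|$ is small, and then choose $\delta$ small. For each $\theta$, with probability tending to one,
$$\Delta\le\min\{c_1,\varepsilon/(2C_1)\},\qquad|\beta^{-T-H}a^{T+H}-x|_N\le\varepsilon/2.$$
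Lemma 5 gives Eq. (10) from time $T+H$ on. ∎

**Proof of Theorem 1 under (B).** In the variables $\beta^{-t}a^t$, every step of Eq. (2) is a $\mathbf 1$-move. The preceding proof, used with $\gamma=1/2$, therefore gives a sequence $\Pi$ of $\mathbf 1$-moves with $\|\Pi(s)-x\|<\varepsilon/2$.

Apply Lemma 4 to $Js$, and follow it by the move with $g(v)=Bv$. The result is
$$\eta B\,\big[J^2(J^2+\eta)^{-1}s+B^{-1}J(J^2+\eta)^{-1}s\big].$$
The bracket is arbitrarily close to $s$ if $\eta$ is small and then $B$ is large. Put $c'=1/(\eta B)$ and continue with $e\mapsto\Pi(c'e)/c'$, which is again a sequence of $\mathbf 1$-moves. We obtain
$$e^0=Js,\qquad e^{t+1}=e^t+Jg_t(e^t),\qquad\|c'e^T-x\|<\varepsilon/2.$$

Each $e^t$ equals $Jv$, where $v$ is $s$ plus a function of earlier fields. By Lemma 1 it has no atom at zero, and Dini's theorem again gives uniformity on $K$. Working backward from the last move, we may thus replace each $g_t$ by a smooth function supported in $1/R\le|v|\le R$, for some $R>1$, and keep the inequality. None of these choices involves $\gamma$.

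Now take $\beta<R^{-2}$ and set
$$f(a)=\sum_{u=0}^{T-1}\beta^{u+1}g_u\Big(\frac{a}{\gamma\beta^u}\Big).\tag{16}$$
The vectors $e_\beta^t=a^{t+1}/(\gamma\beta^t)$ satisfy $e_\beta^0=Js$ and
$$e_\beta^{t+1}=e_\beta^t+J\sum_{u=0}^{T-1}\beta^{u-t}g_u(\beta^{t-u}e_\beta^t).$$
The terms with $u>t$ are uniformly $O(\beta)$. The terms with $u<t$ are together bounded by $L|e_\beta^t|\,1\{|e_\beta^t|\ge1/(R\beta)\}$, with $L$ independent of $\beta$ and $t$. By induction, $e_\beta^T\to e^T$ in $\mathcal B$ as $\beta\to0$.

From time $T$ on, Lemma 5 applies with $A=1/(R\beta)$, $n=T$ and $\beta_0=R^{-2}$. Its constants do not depend on $\beta$, whereas $\|(|e_\beta^T|-A/2)_+\|\to0$. This proves Eq. (10) from time $T+1$ on, with $c=c'\beta/\gamma$, for all sufficiently small $\beta$. ∎

### D. Connection to earlier studies

Proposition 1 is an instance of a known principle: Bayesian message passing is optimal among first-order methods [9]. Dudeja, Liu and Ma [11] proved this for rotationally invariant noise with a spectral density. That assumption excludes $J_0$ for $\alpha<1$, so we give a direct proof. The non-monotonic shape in Eq. (9), a sigmoid minus a linear term, appeared in the work of Meilijson and Ruppin on optimal signalling [12]. These works allow history-dependent neurons or time-dependent rules. The contribution of Theorem 1 is that Eq. (2) needs neither.

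Three devices in the proof have precedents elsewhere. Equation (13) is an analog version of computing in a register that is already occupied [13]. Writing different functions on disjoint parts of one activation function is an idea used by Maiorov and Pinkus [14]. The use of Lie brackets in Appendix C comes from geometric control [15].

Loads near one are known to be attainable with pseudo-inverse or dreaming couplings [16]. Here the couplings stay Hebbian. There is no conflict with the smaller capacities in Refs. [4–6], which concern stationary states of particular functions. Our recall is closer to the transient retrieval studied by Clark [17], except that the readout does not deteriorate afterward.

## V. Summary and Discussion

We have shown that the discrete-time Morita model can emulate every odd local algorithm through the choice of one smooth transfer function. Under (A) at any step size in $(0,1)$, and under (B) when the step size may be chosen, the supremum of the DMFT overlap is exactly $M_*$. The optimal basin boundary is Eq. (11), and the capacity rises from about 0.36 to 1.

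The construction gives no useful bound on the slope of $f$ or on the retrieval time, and we claim no robustness to noise in the potentials. A smaller error requires a new function. The upper bound does not address times that grow with $N$.

Two natural cases remain open: initial condition (B) at a prescribed step size such as $0.1$, and continuous time. In both, the clocks used above are unavailable.

## Appendix A: Derivation of Lemma 1 and Proposition 1

**Lemma 1.** Let $d_t$ be the $L^2$ distance from $x^t$ to the span of $x^0,\dots,x^{t-1}$. If $d_t=0$, then $h^t$ is the corresponding linear combination of earlier fields, because $J$ is bounded.

For a smooth algorithm, $I-G$ is lower triangular with unit diagonal. Equation (5) then shows that $\phi^t$ has conditional variance $\alpha d_t^2$ given the earlier noise. Thus, in law, $h^t=U+\sqrt\alpha\,d_tZ$, where $Z$ is standard normal and independent of $(U,\xi,s,h^0,\dots,h^{t-1})$. This representation passes to Lipschitz algorithms along a weakly convergent subsequence of smooth approximations. So whenever $d_t>0$, the field $h^t$ has an everywhere positive conditional density.

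For (a), expand $v$ in the $x^t$ with $d_t>0$, and condition on everything before the last one that occurs. For (b), the laws of the fields given $s=1$ and given $s=-1$ have the same null sets. ∎

**Proposition 1.** By approximation, it suffices to treat smooth algorithms. We show by induction that, on the times $u<t$, some vector $c$ satisfies $Cc=m$ and $\rho:=c\cdot m\le\rho_t$. For $t=0$ the vector is empty and $\rho=0$.

Given $c$, put $r=c\cdot y$. Then $(\xi,s,r)$ has the law of $(\xi,s,r_\rho)$. The likelihood ratio of $(y^u)_{u<t}$ under $\xi=\pm1$ is $e^{2r}$, so
$$\mathbb E[\xi\mid s,y^0,\dots,y^{t-1}]=\tanh(r+\ell s).\tag{A1}$$
Each $x^u$ with $u\le t$ is a function of these conditioning variables. Gaussian integration by parts gives $\mathbb E[x^u\,c\cdot\phi]=(Gm)^u$. Hence
$$[(I-G)m]^u=\mathbb E[x^u(\xi-c\cdot\phi)]=\mathbb E[x^uz],\qquad z=(1+\rho)\tanh(r+\ell s)-r.$$

Let $\sum_{u\le t}b_ux^u$ be the orthogonal projection of $z$ on the span of these $x^u$. Then $(I-G)m=Qb$. The vector $c'=(I-G^\top)b/\alpha$ satisfies $Cc'=m$ on the times $u\le t$, and
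$$c'\cdot m=b^\top Qb/\alpha\le\Phi(\rho)/\alpha\le\rho_{t+1}.$$
This completes the induction. Equation (A1) at $t=n$ gives the upper bound.

Choosing $x^t=z$ at every step gives equality throughout, with $\alpha r^{t+1}=[(I-G)y]^t$. By Eq. (4), this is equivalent to
$$[(I-G)(h+\alpha x)]^t=\alpha(r^{t+1}+x^t).\tag{A2}$$
The output $x^t$ depends on the noise only through $r^t$, and
$$\mathbb E[\partial x^t/\partial r^t]=(1+\rho_t)\mathcal E(\rho_t)-1=-\alpha\rho_{t+1}/(1+\rho_t).$$
Row $t\ge1$ of $G$ is therefore $-\rho_{t+1}/(1+\rho_t)$ times row $t-1$ of $I-G$. Using Eq. (A2) at times $t$ and $t-1$ yields Eq. (9). ∎

## Appendix B: Derivation of Lemma 2

We use the Marchenko–Pastur law and the convergence of extreme eigenvalues [18]. The spectral law $\mu$ of $J_0$, and of $J$, has an atom $(1-\alpha)_+$ at $-\alpha$ and the density
$$\frac{\sqrt{[4\alpha-(\lambda-1)^2]_+}}{2\pi(\lambda+\alpha)}.$$
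With probability tending to one, all eigenvalues of $J_0$ lie in any given neighborhood of its support. The first three moments of $\mu$ are $0,\alpha,\alpha$. Its transform $S(w)=\int(w-\lambda)^{-1}d\mu$ satisfies
$$wS(1-S)=1-S+\alpha S^2.\tag{B1}$$

**(a)** Couple two parameter values so that they share all common patterns and their cues differ with the smallest possible probability. If $x$ is computed at the smaller load, it is independent of the extra patterns. Averaging over these gives
$$\mathbb E|(J'-J)x|_N^2\le\frac{|p'-p|}{N}|x|_N^2.$$
For a componentwise step, use the Lipschitz bound in the fields, continuity in $\theta$, and uniform integrability of the squared fields at the fixed value $\theta$. The last property controls the sites where the cues differ.

By induction, the two runs are close in $|\cdot|_N$, in probability, when $N\to\infty$ and then $\theta'\to\theta$. Their limit laws are therefore $W_2$-close. Continuity extends to $\mathcal B$ by uniform limits.

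**(b)** The norm of $\eta(J^2+\eta)^{-1}x$ at $\theta$ is continuous in $\theta$ and decreases as $\eta\downarrow0$. By Dini's theorem, we may fix $\theta$. Let $\mathcal H$ be the Hilbert completion of the outputs of algorithms that may also read $\xi$. It suffices to show that the self-adjoint operator $J$ has trivial kernel in $\mathcal H$. We may take $X$ Gaussian.

Consider $J_0$ first. If $0\notin\operatorname{supp}\mu$, it is invertible. Otherwise, let $E_\delta$ be its spectral projection on $[-\delta,\delta]$ at finite $N$. Replacing $J_0$ by $J_0'=J_0(I-E_\delta)$ changes the output $x$ of a fixed algorithm to some $x'$ with $|x-x'|_N=O(\delta)$.

Take $\eta<\delta$, and condition on $J_0'$, $\xi$, $s$ and the eigenvalues of $J_0$. By rotational invariance, the range of $E_\eta$ is a uniformly random subspace of the range of $E_\delta$. The conditional mean of $|E_\eta x'|_N^2$ is thus at most
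$$|x'|_N^2\operatorname{rank}E_\eta/\operatorname{rank}E_\delta.$$
Let $N\to\infty$, then $\eta\to0$, and then $\delta\to0$. Since $\mu(\{0\})=0$, the projection of $x$ on $\ker J_0$ vanishes. Such $x$ are dense, so $\ker J_0=0$.

Now suppose $Jz=0$. Then $J_0z=-\kappa\xi$, with $\kappa=\mathbb E[\xi z]$. If $\kappa=0$, then $z=0$. Otherwise, since $\xi$ has spectral law $\mu$ for $J_0$, we get $\int\lambda^{-2}d\mu<\infty$ and $\int\lambda^{-1}d\mu=-1$. Then $S(i\eta)\to1$ as $\eta\to0$, and Eq. (B1) gives $\alpha=0$, a contradiction.

**(c)** Let $\nu_\theta$ be the spectral law of $\sigma$ for $J$. Sign symmetry gives $\nu_\theta=\mu$ when $\sigma=\mathbf 1$. For a polynomial $q$, exchangeability of the patterns gives
$$N^{-1}\mathbb E[\xi^\top q(J)\xi]=p^{-1}\mathbb E\operatorname{tr}[(J+p/N)q(J)].$$
Averaging over the cue flips then shows, for $\sigma=s$, that
$$d\nu_\theta=[1+(M^0)^2\lambda/\alpha]\,d\mu.$$

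On $(0,\infty)$ these laws have densities bounded uniformly on $K$. Their right edge $1+2\sqrt\alpha$ determines $\alpha$. For $\sigma=s$, the density then determines $M^0$. The functions $c(\theta)=(\int\psi\,d\nu_\theta)^{1/2}$, with $\psi\ge0$ continuous and compactly supported in $(0,\infty)$, therefore have the required separation property.

Write $\psi=\sum_j\psi_j^2$, where each $\psi_j$ is supported on an interval of length $\delta$ and at most two are nonzero at any point. The Gram matrix $\Gamma$ of the variables $v_j=\psi_j(J)\sigma$ has norm $O(\delta)$ and trace $c(\theta)^2$.

Apply Eq. (4) to linear algorithms and pass to the limit. It shows that $v=(v_j)$ is the sum of its projection $v'$ on $\operatorname{span}(\sigma,\xi)$ and a centered Gaussian vector $Z$. Here $\mathbb E|v'|^2\le2\|\Gamma\|$ and $\operatorname{Cov}Z\le\Gamma$. The Gaussian Poincaré inequality gives $\operatorname{Var}|Z|\le\|\Gamma\|$.

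Thus $\operatorname{Var}|v|=O(\delta)$, while $\mathbb E|v|^2=c(\theta)^2$. It follows that $|v|\to c(\theta)$ in $\mathcal B$. ∎

## Appendix C: Derivation of Lemma 4

Let $\mathcal S$ be the set of bounded operators $V$ on $\mathcal B$ such that $e\to_{\mathbf 1}Ve$ for every $e$. It is a norm-closed semigroup. By the Lie product and commutator formulas,
$$\mathcal L=\{Y:\exp(tY)\in\mathcal S\text{ for all }t\in\mathbb R\}$$
is a closed real Lie algebra.

**Diagonal gains.** Let $D\in\mathcal B_{\mathbf 1}$ be bounded, and identify it with a multiplication operator. Choose a Lipschitz $g$ equal to $v^2/2$ on a neighborhood of its range. By Lemma 3 we can add $BD$, make one move with $Bg(\cdot/B)$, and subtract $BD+BJg(D)$. This gives
$$e\to_{\mathbf 1}e+BJ[g(D+e/B)-g(D)].$$
By dominated convergence as $B\to\infty$, we have $I+JD\in\mathcal S$. Taking powers of $I+tJD/k$ shows that $JD\in\mathcal L$.

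**Averaging over signs.** Write $\tau(q)=\int q\,d\mu$. The variable $J\mathbf 1$ has law $\mathcal N(0,\alpha)$. Partition the line into finitely many intervals, each of probability less than $\delta$ throughout $K$. The indicators $P_j$ of $J\mathbf 1$ falling in these intervals belong to $\mathcal B_{\mathbf 1}$.

Average over all choices of signs in $\Sigma=\sum_j\pm P_j$. We claim that, for each polynomial $q$,
$$\operatorname{Av}\Sigma q(J)\Sigma=\sum_jP_jq(J)P_j\longrightarrow\tau(q)I\quad\text{in operator norm as }\delta\to0.\tag{C1}$$

To prove this, take $X$ Gaussian and condition on the eigenvalues of $J_0$. For a fixed Euclidean unit vector $v$, concentration on the sphere [19] shows that $v^\top q(J_0)v$ deviates from $N^{-1}\operatorname{tr}q(J_0)$ by more than $\zeta$ with probability at most $2e^{-cN\zeta^2}$. Take a union bound over sets $S$ of size $\lceil\delta N\rceil$, and over $1/4$-nets of size $9^{|S|}$ in their unit spheres. With probability tending to one,
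$$\max_{|S|\le\delta N}\|P_S[q(J_0)-\tau(q)]P_S\|=O\big(\sqrt{\delta\log(e/\delta)}\big).$$

The difference $q(J)-q(J_0)$ is a finite combination, with bounded coefficients, of the matrices $N^{-1}(J_0^k\xi)(J_0^l\xi)^\top$. By rotational invariance, the vectors $J_0^k\xi$ have bounded empirical fourth moments. The compression of this difference to $S$ therefore has norm $O(\sqrt\delta)$. This proves Eq. (C1), uniformly on $K$.

**Polynomials of $J$.** Consider polynomials whose coefficients are continuous functions of $\alpha$. Let $\mathcal P$ consist of those $\chi$ such that $c(\alpha)\chi(J)\in\mathcal L$ for every continuous $c$. It contains the polynomial $\lambda$.

For $\chi_1,\dots,\chi_k\in\mathcal P$ with $k$ odd, the operator
$$\big[c(\alpha)J\Sigma,\ [\chi_1(J),[\dots,[\chi_k(J),J\Sigma]\dots]]\big]$$
belongs to $\mathcal L$. Each term of its expansion contains exactly two factors $\Sigma$. Averaging with Eq. (C1) gives $2c(\alpha)\{\chi_1,\dots,\chi_k\}(J)$, where
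$$\{\chi_1,\dots,\chi_k\}(\lambda)=\lambda\int\lambda'\prod_{i=1}^k[\chi_i(\lambda')-\chi_i(\lambda)]\,d\mu(\lambda').$$
This polynomial is therefore in $\mathcal P$. It vanishes at zero, and it has $\mu$-mean zero by antisymmetry.

Using the moments $0,\alpha,\alpha$, we find
$$\begin{aligned}\{\lambda,\lambda,\lambda\}&=3\alpha(\lambda^3-\lambda^2)+\tau(\lambda^4)\lambda,\\ \{\lambda,\lambda,\lambda,\lambda,\lambda\}&=5\alpha(\lambda^5-2\lambda^4)+\text{terms of degree}\le3,\\ \{\lambda,\lambda,\chi\}&=\alpha(2\lambda^2-\lambda)\chi+\text{terms of degree}\le3.\end{aligned}$$
The first line gives $\lambda^3-\lambda^2\in\mathcal P$. For this $\chi$, the third line begins with $\alpha(2\lambda^5-3\lambda^4)$. Combining it with the second line gives a monic quartic. Repeating the third line gives monic polynomials of every degree at least three.

All of these vanish at zero and have mean zero. Subtracting them reduces any polynomial with these two properties to $c_2\lambda^2+c_1\lambda$. Its mean is $c_2\alpha$, so $c_2=0$. Hence $\mathcal P$ contains every polynomial with these two properties.

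**Conclusion.** Put $\varphi(\lambda)=-\log(1+\lambda^2/\eta)$ and $d(\alpha)=-\tau(\varphi)/\alpha\ge0$. The function $\varphi+d\lambda^2$ vanishes at zero and has mean zero. Polynomial approximation gives $\varphi(J)+dJ^2\in\mathcal L$. Moreover,
$$\exp(-dJ^2)=\lim_{k\to\infty}\big[(I+\sqrt{d/k}\,J)(I-\sqrt{d/k}\,J)\big]^k\in\mathcal S.$$
The product of the two exponentials is $\eta(J^2+\eta)^{-1}$, which therefore lies in $\mathcal S$. ∎

## Appendix D: Derivation of Eq. (14) and Lemma 5

**Equation (14).** For a Euclidean unit vector $v$,
$$v^\top Jv=N^{-1}\sum_\mu[(\xi^\mu\cdot v)^2-1].$$
The summands are independent, centered and uniformly subexponential. Bernstein's inequality [19] gives $\mathbb P(|v^\top Jv|>\zeta)\le2\exp[-cN\min(\zeta,\zeta^2)]$.

For $|S|=k$, take $\zeta=\frac12C_0(k/N)^{1/4}$. The required $1/4$-nets contain altogether at most $\binom Nk9^k=\exp O(\sqrt{kN})$ vectors. For large $C_0$, the union bound summed over $k$ tends to zero. The same proof applies when $X$ is Gaussian.

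**Lemma 5.** Call site $i$ *active* at time $k$ if $|e_i^k|\ge A\beta^{-k}$. Fix a horizon $H$. Let $w_i$ be the largest value of $|e_i^k|$ over active times $k\le H$, with $w_i=0$ if there are none. Put $\omega_H=|w|_N$ and $x^k=g_k(e^k)$. For $k\le H$,
$$|x_i^k|\le L\min\{w_i,A\beta^{-k-n}\}\,1\{w_i\ge A\beta^{-k}\}.$$
Summing over $k$ gives $\sum_{k\le H}|x_i^k|\le L[n+(1-\beta_0)^{-1}]w_i$. Since $\|J\|\le C_0$,
$$|e^k-e^0|_N\le C_2\,\omega_H\qquad(k\le H+1).\tag{D1}$$

For $l\le H$, the vector $x^l$ is supported on $S_l=\{i:w_i\ge A\beta^{-l}\}$, and $|S_l|/N\le(\omega_H\beta^l/A)^2$. If $w_i>0$ is attained at time $k$, then $i\in S_l$ for all $l\le k$, and $A/2\le w_i/2$. Therefore, componentwise,
$$\tfrac12w\le(|e^0|-A/2)_++\sum_{l<H}|P_{S_l}JP_{S_l}x^l|.$$
Take norms, use Eq. (14) and $|x^l|_N\le L\omega_H$, and sum the geometric series in $\beta^{l/2}$. This gives
$$\tfrac12\omega_H\le\Delta+C_3\,\omega_H\sqrt{\omega_H/A}.\tag{D2}$$

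We show by induction that $\omega_H\le4\Delta$ for all $H$. At an active site, $|e_i^k|\le2(|e_i^k|-A/2)_+$. Thus $\omega_0\le2\Delta$. If $\omega_H\le4\Delta$, the same inequality and Eq. (D1) give
$$\omega_{H+1}\le\omega_H+2\Delta+2C_2\omega_H\le(6+8C_2)\Delta.$$
Choose $c_1$ so that $C_3\sqrt{(6+8C_2)c_1}\le1/4$. Equation (D2) at horizon $H+1$ then improves this bound to $\omega_{H+1}\le4\Delta$. Equation (D1) proves the lemma with $C_1=4C_2$. ∎
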